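# Minimax Optimal Learning from Similarity-Confidence and Confidence-Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

When class labels are hard to obtain, annotators can often still compare two instances. SconfConfDiff classification (Tate et al., 2025) trains a binary classifier on pairs that carry two such weak labels, similarity-confidence and confidence-difference. However, its estimation error bound has order $n^{-1/2}$ and is no smaller than the bound for confidence-difference alone. In this paper, we determine the minimax estimation error of this problem under the same assumptions. We construct an unbiased estimator of risk differences whose noise vanishes wherever two classifiers have equal conditional risk. With it, $n$ pairs achieve the rate of $\sigma^2n$ exact soft labels, where $\sigma^2$ is the variance of the class posterior. For a finite model containing a Bayes classifier, this is a $1/n$ rate with no margin condition. Uniformly in $\sigma$, the rate is

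$$A^{1/3}\sqrt{d/n}+(d/n)^{3/4}+A^{1/4}\sqrt{t/n}+(t/n)^{2/3},$$

where $A$ is the approximation error, $d$ is the model complexity, and $t=\log(e/\delta)$ for confidence $1-\delta$. We prove lower bounds that match up to absolute constants for learners that return a member of the model. We also show that neither label alone achieves these rates, derive a risk estimator that is both unbiased and non-negative, and analyze noisy class priors and labels.

## 1. Introduction

Accurate classifiers are usually trained on many labeled examples, and in many fields such examples are scarce. Weakly Supervised Learning (WSL) replaces them with annotations that are easier to collect (Sugiyama et al., 2022). One line of work annotates pairs of instances. Similarity-Confidence (Sconf) learning observes the probability that two instances share a class (Cao et al., 2021). Confidence-Difference (ConfDiff) classification observes the difference between their positive-class probabilities (Wang et al., 2023).

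When instances are also scarce, it is natural to attach several weak labels to each pair. Tate et al. (2025) introduced SconfConfDiff classification for this purpose. They derived unbiased risk estimators and an estimation error bound, and reported gains in accuracy over single-label methods.

The existing theory does not explain these gains, because the bound for two labels is larger than the bound for confidence-difference alone. We therefore ask how small the estimation error can be when both labels are used fully.

In this paper, we answer this question up to absolute constants. Our starting point is that the two labels are equivalent to an unordered pair of class probabilities. Every symmetric function of this pair is observable, which allows estimators that are nonlinear in the loss.

Our findings are the following. Section 3.1 gives an unbiased risk estimator that is never negative. Section 3.2 gives an unbiased estimator of risk differences whose second moment is within a factor $12/\sigma^2$ of that obtained from exact soft labels, and Section 3.3 shows that this factor has the best possible order. Section 3.4 contains our main result, an estimation error bound that strengthens Theorem 3.5 of Tate et al. (2025). Section 3.5 proves that the bound is minimax optimal and that it requires both labels. Section 3.6 treats noisy class priors and labels.

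## 2. Related Works and Preliminaries

This section fixes the notation and recalls the results that we improve.

### 2.1 Ordinary Binary Classification Setting

Let $(X,Y)\in\mathcal X\times\{-1,+1\}$ have class posterior $\eta(x)=\mathbb P(Y=+1\mid X=x)$ and class priors $\pi_\pm\in(0,1)$. For a non-negative loss $\ell$, write $\ell_q(z)=q\,\ell(z,+1)+(1-q)\,\ell(z,-1)$. The risk of $g:\mathcal X\to\mathbb R$ is $R(g)=\mathbb E[\ell_{\eta(X)}(g(X))]$.

We keep the assumptions of Tate et al. (2025). The functions in the model $\mathcal G$ are bounded by $C_g$. On $[-C_g,C_g]$, the loss is $L$-Lipschitz and bounded, and we scale the bound to $1$. The class prior is known, and $g^*$ minimizes $R$ over $\mathcal G$. We make the usual measurability assumptions. Define

$$\mathcal E(g)=R(g)-R(g^*),\qquad A=R(g^*)-\mathbb E\Big[\min_{|z|\le C_g}\ell_{\eta(X)}(z)\Big],\qquad \sigma^2=\operatorname{Var}(\eta(X))\le\tfrac14 .$$

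The approximation error $A$ is measured from the Bayes risk, so it can be zero even when the labels are very noisy.

We write $\mathfrak R_n(\mathcal G)$ for the Rademacher complexity, and $t=\log(e/\delta)$ for $\delta\in(0,1)$. The *model complexity* is any $d\ge1$ with the following property: for every finitely supported probability measure $Q$, some subset of $\mathcal G$ of size at most $e^d$ covers $\mathcal G$ in $L_1(Q)$ with radius $d/(Ln)$. For a finite model, we can take $d=\max\{1,\log|\mathcal G|\}$. For a model of pseudo-dimension $v\ge1$, we can take $d=O(v\log(2+LC_gn))$ (Haussler, 1992).

The letter $K$ denotes an absolute constant whose value may change from line to line.

### 2.2 Sconf, ConfDiff, and SconfConfDiff Classification

The dataset $\mathcal D_n$ consists of $n$ independent copies of $(X,X',s,c)$. Here $X'$ is an independent copy of $X$, and

$$s=\eta(X)\eta(X')+(1-\eta(X))(1-\eta(X')),\qquad c=\eta(X')-\eta(X).$$

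Sconf learning uses only $s$ and requires $\pi_+\ne1/2$. ConfDiff classification uses only $c$. Wang et al. (2023, Theorem 3) proved that its empirical risk minimizer satisfies, with probability at least $1-\delta$,

$$\mathcal E(\hat g_{\rm CD})\le 8L\mathfrak R_n(\mathcal G)+4\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{1}$$

Dai et al. (2025) added consistency regularization to this approach, and the survey of Wang et al. (2026) presents Eq. (1) as its guarantee.

The SconfConfDiff estimator $\widehat R_{\rm SCD}$ averages

$$\big(2\pi_+(\pi_+-c)+\pi_--s\big)\ell(g(X),+1)+\big(2\pi_-(\pi_-+c)+\pi_+-s\big)\ell(g(X),-1)\tag{2}$$

over both orderings of all pairs. Theorem 3.5 of Tate et al. (2025) states that, with probability at least $1-\delta$, its minimizer satisfies

$$\mathcal E(\hat g_{\rm SCD})\le 12L\mathfrak R_n(\mathcal G)+(2\pi_+^2+2\pi_-^2+5)\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{3}$$

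### 2.3 Soft Labels and Fast Rates

Observing the *soft label* $\eta(X)$ in place of $Y$ reduces the variance of the empirical risk (Menon et al., 2021; Dao et al., 2021). Bounds that improve when the model fits well are known as optimistic rates (Srebro et al., 2010). For learning from label proportions, such rates were obtained by Li et al. (2024), and Applebaum et al. (2025) used a tournament based on low-variance estimates of risk differences.

We also compare classifiers in pairs. We borrow elimination by empirical Bernstein intervals from Mnih et al. (2008), localization over growing samples from Koltchinskii (2010), and min–max selection from Audibert and Catoni (2011). The new ingredients are the estimators below, the resulting rates, and the distributions that prove their optimality.

## 3. The Proposed Method and Analysis

We first construct the estimators and then analyze learning with them. Proofs are given in Appendix A.

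### 3.1 Non-Negative Unbiased Risk Estimator

The following lemma identifies the information carried by the two labels.

**Lemma 3.1.** *Let $T=\eta(X)$ and $T'=1-\eta(X')$. Then*

$$T+T'=1-c,\qquad TT'=(1-s-c)/2.$$

*Hence $(s,c)$ and the unordered pair $\{T,T'\}$ determine each other. The variable $T'$ is independent of $X$, with mean $\pi_-$ and variance $\sigma^2$.*

We cannot tell which of the two numbers is $\eta(X)$. We can, however, evaluate the loss at both and multiply the results. Throughout, $0/0=0$.

**Theorem 3.2.** *Write $\ell_\pm=\ell(g(X),\pm1)$. The following statistic is non-negative and has expectation $R(g)$:*

$$\frac{\frac{1-s-c}{2}\,\ell_+^2+s\,\ell_+\ell_-+\frac{1-s+c}{2}\,\ell_-^2}{\pi_-\ell_++\pi_+\ell_-}.$$

The estimator $\widehat R_{\rm SCD}$ can be negative, and the risk correction that repairs this introduces bias. Theorem 3.2 needs no correction.

### 3.2 Unbiased Estimator of Risk Differences

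Fast rates depend on estimating differences of risks accurately. A *contrast* is a family of affine functions

$$\phi_x(q)=\alpha(x)+b(x)(q-\pi_-),\qquad |\phi_x(q)|\le1\ \text{ for } q\in[0,1].$$

Its *value* is $f(x)=\phi_x(\eta(x))$, and its slope satisfies $|b|\le2$. The main example is $\phi^{g,h}_x(q)=\ell_q(g(x))-\ell_q(h(x))$, whose value has mean $R(g)-R(h)$. With soft labels, we would observe $f(X)$ directly. From now on, $\alpha$, $b$, and $f$ are evaluated at $X$ unless another argument is shown.

By Lemma 3.1, the following quantities are observable:

$$\begin{aligned}
\xi_1&=(T-\pi_-)+(T'-\pi_-)=1-c-2\pi_-,\\
\xi_2&=(T-\pi_-)(T'-\pi_-)=\tfrac{1-s-c}{2}-\pi_-(1-c)+\pi_-^2,\\
\Pi&=\phi_X(T)\phi_X(T')=\alpha^2+\alpha b\,\xi_1+b^2\xi_2 .
\end{aligned}$$

The ConfDiff estimator of $\mathbb Ef$ is

$$\alpha+b\xi_1=f+b(T'-\pi_-).\tag{4}$$

Its conditional variance is $b^2\sigma^2$ even where $f=0$. The ratio $\Pi/\alpha$ has no such noise, but it is unstable when $\alpha$ is small. For $\phi_x(q)=2q-1$, this ratio is the Sconf estimator $(2s-1)/(\pi_+-\pi_-)$. To remove the instability, we fix $\tau>0$ and define

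$$(W_0,W_1,W_2)=\begin{cases}\big(\Pi/\alpha,\ 0,\ 0\big),&|\alpha|\ge\tau|b|,\\[4pt] \Big(0,\ \dfrac{\Pi\,\xi_1}{b\tau},\ -\dfrac{\Pi\,\alpha\,\xi_2}{(b\tau)^2}\Big),&|\alpha|<\tau|b|,\end{cases}\qquad W=W_0+W_1+W_2.\tag{5}$$

**Theorem 3.3.** *Let $\tau=\sigma^2>0$. For every contrast and every class prior,*

$$\mathbb E[W\mid X]=f,\qquad \mathbb E[W^2\mid X]\le\frac{12f^2}{\sigma^2},\qquad |W|\le\frac{4|f|}{\sigma^2}.$$

Up to constants, these are the bounds for an inverse-probability estimator that sees the exact soft label with probability $\sigma^2$. Since $\sigma^2=\mathbb E[c^2]/2$, the parameter $\tau$ can be estimated from the data.

### 3.3 Optimality of The Variance Bound

The factor $1/\sigma^2$ cannot be removed, even by an estimator that knows the distribution of $\eta(X)$.

**Theorem 3.4.** *Let $\phi_x(q)=2q-1$ and $0<\sigma^2<1/4$. There is a distribution with posterior variance $\sigma^2$ for which the following holds. If a function $w(s,c)$ satisfies $\mathbb E[w\mid X]=f$ and $\mathbb E[w^2\mid X]\le\Lambda f^2$, then $\Lambda\ge1/(4\sigma^2)$.*

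### 3.4 Estimation Error Analysis

To obtain the optimal dependence on $d$, we need a third estimator. Let $\phi^0$ be another contrast, called the *anchor*, with intercept $\alpha_0$, slope $b_0\ge0$, and value $f_0$. The statistic

$$Z=b_0(X')f(X)-b(X)f_0(X')=b_0(X')\alpha(X)-b(X)\alpha_0(X')-b(X)b_0(X')\,c$$

is observable. If $\mathbb Eb_0>0$, independence gives

$$\mathbb Ef=\frac{\mathbb EZ+\mathbb Eb\cdot\mathbb Ef_0}{\mathbb Eb_0}.\tag{6}$$

The number $\mathbb Ef_0$ may be hard to estimate. It is shared by all comparisons, however, so estimating it needs no union bound over the model.

**Confidence intervals.** For a statistic $U$ with $|U|\le B$, a batch of $N$ pairs, and a level $\nu$, let

$$\mathrm{CI}(U)=\overline U\pm\Big(2\sqrt{\overline{U^2}\,\nu/N}+6B\nu/N\Big),$$

where a bar denotes the batch average. We take $B=3(1+1/\tau)$ for $W_0,W_1,W_2$, and $B=4$ otherwise. Arithmetic on intervals means taking the set of all possible results.

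**One round.** A round receives a finite set $\mathcal H$ of classifiers, a parameter $\lambda\ge1$, and two fresh batches of $N$ pairs each.

1. On the first batch, set $\tau=\overline{c^2}/2$. Choose $(g_0,h_0)\in\mathcal H^2$ whose contrast has the largest average absolute slope $\overline{|b|}$. Let $\phi^0_x$ be $\phi^{g_0,h_0}_x$ multiplied by the sign of its slope at $x$.

2. On the second batch, compute $I_1$ and $I_2$ for the anchor, and $I_1,I_2,I_3$ for every $\phi=\phi^{g,h}$ with $g,h\in\mathcal H$:
$$\begin{aligned}
I_1(\phi)&=\mathrm{CI}(\alpha+b\xi_1),\\
I_2(\phi)&=\mathrm{CI}(W_0)+\mathcal K\,\mathrm{CI}(W_1)+\mathcal K^2\,\mathrm{CI}(W_2),\qquad \mathcal K=\tau/\mathrm{CI}(c^2/2),\\
I_3(\phi)&=\big[\mathrm{CI}(Z)+\mathrm{CI}(b)\cdot\big(I_1(\phi^0)\cap I_2(\phi^0)\big)\big]\big/\,\mathrm{CI}(b_0).
\end{aligned}$$
Use $\nu=2d+\lambda+5$ for statistics indexed by $(g,h)$, and $\nu=\lambda+5$ for the others. An expression that requires division by $\tau=0$, or by an interval containing $0$, is replaced by $\mathbb R$. Intersect each $I_j$ with $[-1,1]$.

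3. Delete $g$ from $\mathcal H$ if $I_j(\phi^{g,h})\subset(0,\infty)$ for some $h$ and $j$. If this would empty $\mathcal H$, delete nothing.

**Elimination.** Given a set of at most $e^d$ classifiers and $n$ pairs, let $\bar k=\lfloor\log_2n\rfloor-2$. Run rounds $k=1,\dots,\bar k$ with $N_k=2^k$ and $\lambda_k=t+1+\bar k-k$. Return any remaining classifier.

**The proposed classifier.** Take four disjoint parts of $\mathcal D_n$, each of size $\lfloor n/4\rfloor$.

1. Choose a cover of $\mathcal G$ as in the definition of $d$, for the empirical distribution of $X$ in the first part.
2. Run elimination on this cover with the second part, and call the result $g_1$.
3. Compute $g_2=\hat g_{\rm CD}$ on the third part.
4. Run elimination on $\{g_1,g_2\}$, with $d=1$, on the fourth part. Call the result $\hat g$.

Both eliminations use $\delta/4$ in place of $\delta$. The procedure knows neither $A$ nor $\sigma$.

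To state its guarantee, define for $\Delta>0$

$$V_1(\Delta)=\Delta+\min\Big\{\frac{\Delta}{\sigma^2},\ \sigma\sqrt\Delta\Big\},\qquad V_0(\Delta)=\Delta+\min\Big\{\frac{\Delta}{\sigma^2},\ \sigma^2\Big\},$$

where both minima are $0$ if $\sigma=0$. Let $\rho$ be the unique positive solution of

$$\rho^2=\Psi(A+\rho),\qquad \Psi(\Delta)=V_1(\Delta)\frac dn+V_0(\Delta)\frac tn.\tag{7}$$

**Theorem 3.5.** *For every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat g)-R(g^*)\le K\min\Big\{\rho,\ \ L\mathfrak R_n(\mathcal G)+\sqrt{t/n}\Big\}.\tag{8}$$

*If $\sigma>0$, then*

$$\rho\le K\left(\sqrt{\frac{A(d+t)}{\sigma^2n}}+\frac{d+t}{\sigma^2n}\right).\tag{9}$$

*If $d+t\le n$, then for every value of $\sigma$,*

$$\rho\le K\left(A^{1/3}\sqrt{\frac dn}+\Big(\frac dn\Big)^{3/4}+A^{1/4}\sqrt{\frac tn}+\Big(\frac tn\Big)^{2/3}\right).\tag{10}$$

By Eq. (8), the guarantee is never worse than Eq. (3) by more than a constant factor. Now consider a finite model with $A=0$. Eq. (9) gives the rate $\mathcal O_p(1/n)$ for every distribution with a non-constant posterior, including those with $\pi_+=1/2$. No margin condition and no curvature of the loss are needed. Eq. (10) shows that the rate is faster than $n^{-1/2}$ even uniformly over these distributions.

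### 3.5 Minimax Optimality

For the lower bounds, we use the hinge loss $\ell(z,y)=\max\{0,1-yz\}/2$ with $C_g=1$. For an integer $d\ge1$, let $\mathcal X=[0,2d+1)$, and call $[i,i+1)$ *cell $i$*. For $\theta\in\{\pm1\}^d$, let $g_\theta$ equal $-1$ on cell $0$, $\theta_j$ on cell $2j-1$, and $-\theta_j$ on cell $2j$. The model $\mathcal G_d=\{g_\theta\}$ has complexity $d$, and $R(g_\theta)$ is the misclassification probability.

A *learner* is any possibly randomized map from $\mathcal D_n$ and $\pi_+$ to $\mathcal G_d$.

**Theorem 3.6.** *Let $\delta\le1/20$, $d+t\le n$, and $A\in[0,1]$. In each case below, for every learner there is a distribution with approximation error at most $A$ on which the learner's estimation error is at least $r_*/K$ with probability greater than $\delta$.*

*(a) $r_*$ is the solution $\rho$ of Eq. (7) for any given $\sigma^2\in(0,1/16]$. The distribution can be chosen with posterior variance in $[\sigma^2/2,2\sigma^2]$.*

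*(b) $r_*$ is the sum in parentheses in Eq. (10).*

*(c) $r_*=\sqrt{A(d+t)/n}+(d+t)/n$. This case also covers learners that observe the soft labels of all $2n$ instances.*

The value $\rho$ is nondecreasing in $A$, and it changes by at most a constant factor when $\sigma^2$ is doubled. Theorems 3.5 and 3.6(a) therefore identify the minimax rate in $n$, $d$, $\delta$, $A$, and $\sigma$ simultaneously, with no logarithmic gap. Part (b) shows that Eq. (10) is sharp. Part (c) shows that, for $\sigma$ bounded away from zero, replacing the two weak labels by exact soft labels improves the rate in Eq. (9) by at most a constant factor.

The next theorem shows that both labels are needed.

**Theorem 3.7.** *Consider the two-element model $\mathcal G_1$ and distributions with $A=0$ and $\sigma^2\ge1/100$. For every $n$, the following statements hold.*

*(a) Every learner that ignores $s$ has estimation error at least $1/(128\sqrt n)$, with probability at least $1/8$, on some such distribution.*

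*(b) Every learner that ignores $c$ has estimation error $1$, with probability at least $1/2$, on some such distribution.*

On these distributions, Theorem 3.5 gives the bound $Kt/n$. Moreover, the present loss satisfies $\ell(z,+1)+\ell(z,-1)=1$ on $[-1,1]$, so $s$ enters Eq. (2) only through a term that does not depend on $g$. Part (a) thus applies to $\hat g_{\rm SCD}$ with any fixed tie-breaking rule. A sharper analysis of that classifier could not have given Theorem 3.5.

### 3.6 Analysis of Noisy Class Prior and Label Noise

A simpler rule attains the rate in Eq. (9) and tolerates inexact inputs. Fix $\bar\pi_+=1-\bar\pi_-\in[0,1]$ and $\tau>0$ independently of $\mathcal D_n$. Let $(\bar s_i,\bar c_i)\in[0,1]\times[-1,1]$ be arbitrarily corrupted labels. Compute $W$ for $\phi^{g,h}$ from these inputs, with $\alpha=\phi_X^{g,h}(\bar\pi_-)$, and let $\bar D(g,h)$ be its sample average. Define

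$$\bar g\in\arg\min_{g\in\mathcal G}\max_{h\in\mathcal G}\bar D(g,h).$$

**Theorem 3.8.** *Suppose that $|\mathcal G|\le e^d$ and $\zeta:=(|\bar\pi_+-\pi_+|+|\tau-\sigma^2|)/\tau\le1/20$. With probability at least $1-\delta$,*

$$\mathcal E(\bar g)\le K\left(\sqrt{\frac{A(d+t)}{\sigma^2n}}+\frac{d+t}{\sigma^2n}+\zeta A+\frac1{\sigma^2n}\sum_{i=1}^n\big(|\bar s_i-s_i|+|\bar c_i-c_i|\big)\right).$$

In Theorem 3.7 of Tate et al. (2025), an error in the class prior adds a term that does not vanish as $n$ grows. Here that error is multiplied by $A$. When $A=0$ and the labels are exact, a small fixed error in the class prior leaves the $1/n$ rate intact.

## 4. Conclusion

We determined the minimax estimation error for learning from similarity-confidence and confidence-difference. Together, the two labels reveal an unordered pair of class probabilities. Estimators built on this fact achieve the soft-label rate with effective sample size $\sigma^2n$, a guarantee that neither label provides alone. Future directions include gradient-based training with these estimators and extensions to multi-class problems.

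## Appendix A. Proofs for Section 3

### A.1 Proofs of Lemma 3.1 and Theorem 3.2

Write $\eta=\eta(X)$ and $\eta'=\eta(X')$. Then $T+T'=1+\eta-\eta'=1-c$, and

$$1-s=\eta(1-\eta')+\eta'(1-\eta)=2TT'+c.$$

An unordered pair of numbers is determined by its sum and product. The statements about $T'$ hold because $X'$ is an independent copy of $X$. This proves Lemma 3.1.

We also have $T(1-T')+(1-T)T'=s$ and $(1-T)(1-T')=(1-s+c)/2$. The statistic in Theorem 3.2 therefore equals

$$\frac{\ell_T(g(X))\,\ell_{T'}(g(X))}{\ell_{\pi_-}(g(X))}\ge0 .$$

Given $X$, the second factor in the numerator has mean $\ell_{\pi_-}(g(X))$. Hence the statistic has conditional mean $\ell_T(g(X))$. This remains true when the denominator vanishes, because then $\ell_+=\ell_-=0$. ∎

### A.2 Proof of Theorem 3.3

We prove a version for arbitrary $\tau$.

**Lemma A.1.** *Let $\sigma,\tau>0$, $\kappa=\tau/\sigma^2$, and $\widetilde W=|W_0|+|W_1|+|W_2|$. Then*

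$$\mathbb E[W_0+\kappa W_1+\kappa^2W_2\mid X]=f,\qquad |\mathbb E[W_j\mid X]|\le(1+1/\kappa)|f|,$$

$$\widetilde W\le3(1+1/\tau)|f|,\qquad \mathbb E[\widetilde W^2\mid X]\le9(1+\sigma^2/\tau^2)f^2.$$

*Proof.* Condition on $X$, and let $M=\max\{|\alpha|,\tau|b|\}$. If $M=0$, then $f$ and all the $W_j$ vanish, so assume $M>0$. We have $\Pi=f\,\phi_X(T')$ and $\mathbb E\phi_X(T')=\alpha$.

In the first case of Eq. (5), $\mathbb EW_0=f$ and $\widetilde W=|f|\,|\phi_X(T')|/M$.

In the second case, let $\chi(q)=(q-\pi_-)/(b\tau)$. On $[0,1]$, we have $|\chi|\le1/M$ and $|\alpha\chi|\le1$. Moreover,

$$W_1=\Pi\,(\chi(T)+\chi(T')),\qquad W_2=-\Pi\,\alpha\chi(T)\chi(T'),\qquad \mathbb E[\phi_X(T')\chi(T')]=\sigma^2/\tau .$$

It follows that

$$\mathbb EW_1=f\,(\alpha\chi(T)+1/\kappa),\qquad \mathbb EW_2=-f\alpha\chi(T)/\kappa .$$

This proves the first two claims.

In both cases, $\widetilde W\le3|f|\,|\phi_X(T')|/M$. The last two claims follow from $|\phi_X(T')|\le|\alpha|+|b|$ and $\mathbb E\phi_X(T')^2=\alpha^2+b^2\sigma^2$. ∎

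Theorem 3.3 is the case $\kappa=1$, since $1+1/\sigma^2\le5/(4\sigma^2)$. ∎

### A.3 Proof of Theorem 3.4

Write $u=2\eta(X)-1$ and $u'=2\eta(X')-1$. By Lemma 3.1, observing $(s,c)$ is equivalent to observing $\{u,-u'\}$.

Let $p=4\sigma^2$, and let $u$ take the values $0,1,-1$ with probabilities $1-p,\ p/2,\ p/2$. Since $f=u$, the second-moment condition forces $w=0$ whenever $u=0$. Thus $w$ vanishes on $\{0,0\}$, $\{0,1\}$, and $\{0,-1\}$, and so it also vanishes whenever $u'=0$. By the Cauchy–Schwarz inequality,

$$1=\mathbb E[w\,\mathbf 1\{u'\ne0\}\mid u=1]^2\le p\,\mathbb E[w^2\mid u=1]\le p\Lambda .\qquad∎$$

### A.4 Proof of Theorem 3.5

We begin with elementary properties of $\rho$ and of the confidence intervals.

**Lemma A.2.**

*(i) $V_1\le2V_0$. The function $\Psi$ is nondecreasing, and $\Psi(\beta\Delta)\le\beta\Psi(\Delta)$ for $\beta\ge1$.*

*(ii) Eq. (7) has a unique positive solution. It satisfies $\rho\ge(d+t)/n$ and $\rho^2\le2(\rho+2)(d+t)/n$. In particular, $\rho\le4$ if $d+t\le n$.*

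*(iii) Let $\beta\ge1$. Let $\rho'$ solve Eq. (7) for the same $\sigma$ and for parameters with $A'\le A+\beta\rho$, $d'/n'\le\beta d/n$, and $t'/n'\le\beta t/n$. Then $\rho'\le2\beta\rho$.*

*(iv) Eqs. (9) and (10) hold.*

*Proof.* (i) The first claim follows from $\sigma\sqrt\Delta\le\sigma^2+\Delta$. The others hold because each $V_j(\Delta)$ is nondecreasing and each $V_j(\Delta)/\Delta$ is nonincreasing.

(ii) By (i), the function $r\mapsto\Psi(A+r)/r^2$ decreases continuously and strictly from $\infty$ to $0$. The inequalities follow from $\Delta\le V_j(\Delta)\le2(\Delta+1)$ and $A\le1$.

(iii) Let $\Psi'$ correspond to the new parameters. Then

$$\Psi'(A'+2\beta\rho)\le\beta\Psi(3\beta(A+\rho))\le3\beta^2\rho^2<(2\beta\rho)^2 .$$

(iv) Since $V_j(\Delta)\le2\Delta/\sigma^2$, we have $\rho^2\le2(A+\rho)(d+t)/(\sigma^2n)$. This gives Eq. (9).

Bounding each minimum by a weighted geometric mean gives $V_1(\Delta)\le\Delta+\Delta^{2/3}$ and $V_0(\Delta)\le\Delta+\Delta^{1/2}$. If $d+t\le n$, then $A+\rho\le5$, and so

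$$\rho^2\le K\big(A^{2/3}+\rho^{2/3}\big)\frac dn+K\big(A^{1/2}+\rho^{1/2}\big)\frac tn .$$

Comparing $\rho^2$ with the largest of the four terms gives Eq. (10). ∎

**Lemma A.3.** *If $0\le U\le B$, then $|\overline U-\mathbb EU|\le\mathbb EU/2+3B\nu/N$ with probability at least $1-2e^{-\nu}$. If $|U|\le B$, then with probability at least $1-4e^{-\nu}$, the interval $\mathrm{CI}(U)$ contains $\mathbb EU$ and has length at most $K(\sqrt{\mathbb E[U^2]\nu/N}+B\nu/N)$.*

*Proof.* For $|U|\le B$, Bernstein's inequality gives, with probability at least $1-2e^{-\nu}$,

$$|\overline U-\mathbb EU|\le\sqrt{2\mathbb E[U^2]\nu/N}+2B\nu/N .$$

The first claim follows because $\mathbb E[U^2]\le B\,\mathbb EU$ when $U\ge0$. Applying it to $U^2$ gives

$$\mathbb E[U^2]\le2\overline{U^2}+6B^2\nu/N,\qquad \overline{U^2}\le\tfrac32\mathbb E[U^2]+3B^2\nu/N .$$

The left inequality and Bernstein's inequality give coverage. The right inequality bounds the length. ∎

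The next lemma is the main step. It shows that a round replaces an error bound $r$ by a constant times $\sqrt{r\rho}$.

**Lemma A.4.** *There is an absolute constant $K_0\ge1$ with the following property. Let $|\mathcal G|\le e^d$, and let $\rho$ solve Eq. (7) with $(N,\lambda)$ in place of $(n,t)$. Suppose that $g^*\in\mathcal H\subseteq\mathcal G$ and that $\mathcal E\le r$ on $\mathcal H$, where $r\ge\rho$. With probability at least $1-e^{-\lambda}$, the round keeps $g^*$, and every classifier it keeps satisfies $\mathcal E(g)\le K_0\sqrt{r\rho}$.*

*Proof.* Put

$$\Delta=A+r,\qquad \varepsilon=\frac{d+\lambda}N,\qquad \varepsilon_0=\frac\lambda N,\qquad S(y)=\sqrt{\Delta y}+y .$$

We use $S(\infty)=\infty$, and we write $|I|$ for the length of an interval.

For $g\in\mathcal H$, the function $\ell_{\eta(x)}(g(x))-\min_{|z|\le C_g}\ell_{\eta(x)}(z)$ is non-negative and has mean at most $\Delta$. The value of $\phi^{g,h}$ is a difference of two such functions. Hence every contrast in the round, including the anchor, satisfies

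$$\mathbb Ef^2\le\mathbb E|f|\le2\Delta,\qquad \mathbb E|f|\le\sqrt{2\Delta}.\tag{11}$$

*Step 1: the good event.* On the first batch, apply the first claim of Lemma A.3 to $c^2/2$ and to $|b|$ for every $(g,h)$, with the levels specified in the round. Then condition on the first batch, which fixes $\tau$ and the anchor. Apply the second claim to every statistic on the second batch. There are six such statistics for each $(g,h)$, and six others. The total failure probability is at most $52e^{-\lambda-5}<e^{-\lambda}$. We work on the complementary event.

By Eq. (4), Lemma A.1, and Eq. (6), every $I_j(\phi)$ contains $\mathbb Ef$. Since $R(g^*)-R(h)\le0$ for all $h$, the classifier $g^*$ is kept. If $g$ is kept, then $I_j(\phi^{g,g^*})$ contains both $\mathcal E(g)$ and a non-positive number. Therefore

$$\mathcal E(g)\le\min_j|I_j(\phi^{g,g^*})|.\tag{12}$$

Let $m=\mathbb Eb_0$. The choice of the anchor implies that, for every $(g,h)$,

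$$\mathbb E|b|\le2\overline{|b|}+K\varepsilon\le2\overline{b_0}+K\varepsilon\le3m+K\varepsilon,\tag{13}$$

where the averages are over the first batch.

*Step 2: the length of $I_1$.* The statistic in Eq. (4) has second moment $\mathbb Ef^2+\sigma^2\mathbb Eb^2$. Using Eqs. (11) and (13), together with $b^2\le2|b|\le4$, we obtain

$$|I_1(\phi^{g,h})|\le K\big(S(\varepsilon)+\sigma\sqrt{m\varepsilon}\big),\qquad |I_1(\phi^0)|\le K\big(S(\varepsilon_0)+\sigma\sqrt{\varepsilon_0}\big).\tag{14}$$

*Step 3: the length of $I_2$.* We claim that

$$|I_2(\phi^{g,h})|\le KS(\varepsilon/\sigma^2),\qquad |I_2(\phi^0)|\le KS(\varepsilon_0/\sigma^2).\tag{15}$$

Since $|I_2|\le2$, we may assume that $\sigma^2/\varepsilon$ exceeds a large absolute constant. Then $\kappa=\tau/\sigma^2\in[1/4,2]$.

Because $\mathbb Ec^4\le2\sigma^2$, the interval $\mathrm{CI}(c^2/2)$ has length at most $K\sigma\sqrt\varepsilon\le\sigma^2/2$. So $\mathcal K$ lies in $[0,4]$ and has length at most $K\sqrt\varepsilon/\sigma$. By Lemma A.1 and Eq. (11),

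$$|\mathrm{CI}(W_j)|\le KS(\varepsilon/\sigma^2),\qquad |\mathbb EW_j|\le K\sqrt\Delta .$$

It follows that

$$|I_2|\le K\sum_j\big(|\mathrm{CI}(W_j)|+|\mathcal K|\,|\mathbb EW_j|\big)\le KS(\varepsilon/\sigma^2).$$

For the anchor, every statistic involved has level $\lambda+5$, so the same argument applies with $\varepsilon_0$.

*Step 4: the length of $I_3$.* Let $w_0=|I_1(\phi^0)\cap I_2(\phi^0)|$. We claim that

$$|I_3(\phi^{g,h})|\le K\big(S(\varepsilon/m)+w_0\big).\tag{16}$$

As before, we may assume that $m/\varepsilon$ exceeds a large absolute constant. Then $\mathbb E|b|\le Km$ by Eq. (13), and independence gives

$$\mathbb EZ^2\le2\,\mathbb Eb_0^2\,\mathbb Ef^2+2\,\mathbb Eb^2\,\mathbb Ef_0^2\le Km\Delta .$$

Thus $|\mathrm{CI}(Z)|\le K(\sqrt{m\Delta\varepsilon}+\varepsilon)$. Both $\mathrm{CI}(b)$ and $\mathrm{CI}(b_0)$ have length at most $K\sqrt{m\varepsilon}\le m/2$.

Take $z\in\mathrm{CI}(Z)$, $\beta\in\mathrm{CI}(b)$, $m'\in\mathrm{CI}(b_0)$, and $v\in I_1(\phi^0)\cap I_2(\phi^0)$. Then $|\beta|\le Km$ and $m'\ge m/2$. By Eq. (6),

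$$\frac{z+\beta v}{m'}-\mathbb Ef=\frac{(z-\mathbb EZ)+\beta(v-\mathbb Ef_0)+(\beta-\mathbb Eb)\mathbb Ef_0+(m-m')\mathbb Ef}{m'} .$$

By Eq. (11), the numerator is at most $K(\sqrt{m\Delta\varepsilon}+\varepsilon+mw_0)$ in absolute value. This proves Eq. (16).

*Step 5: one of the intervals is short.* Let $\bar\rho=\sqrt{r\rho}$, and note that $\bar\rho\le r\le\Delta$. Lemma A.2(i) gives $\Psi(\Delta)\le(r/\rho)\Psi(A+\rho)=\bar\rho^2$. Together with $V_1\le2V_0$, this yields

$$V_1(\Delta)\,\varepsilon\le2\bar\rho^2,\qquad V_0(\Delta)\,\varepsilon_0\le\bar\rho^2 .$$

Since $\bar\rho\le\Delta$, the inequality $\Delta y\le2\bar\rho^2$ implies $S(y)\le4\bar\rho$. In particular, $S(\varepsilon_0)\le S(\varepsilon)\le4\bar\rho$.

The bound on $V_0$ shows that $\Delta\varepsilon_0/\sigma^2\le\bar\rho^2$ or $\sigma^2\varepsilon_0\le\bar\rho^2$. In either case, Eq. (15) or Eq. (14) gives $w_0\le K\bar\rho$.

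The bound on $V_1$ shows that $\Delta\varepsilon/\sigma^2\le2\bar\rho^2$ or $\sigma\sqrt\Delta\,\varepsilon\le2\bar\rho^2$. In the first case, Eq. (15) gives $|I_2|\le K\bar\rho$. In the second case, if $\sigma^2m\varepsilon\le2\bar\rho^2$, then Eq. (14) gives $|I_1|\le K\bar\rho$. Otherwise,

$$\frac{\Delta\varepsilon}{m}=\frac{(\sigma\sqrt\Delta\,\varepsilon)^2}{\sigma^2m\varepsilon}\le2\bar\rho^2,$$

and Eq. (16) gives $|I_3|\le K\bar\rho$. Eq. (12) completes the proof. ∎

**Lemma A.5.** *If $|\mathcal G|\le e^d$, then with probability at least $1-\delta$, elimination on $\mathcal G$ returns a classifier with $\mathcal E\le K\rho$.*

*Proof.* For $n<8$, the claim follows from $\mathcal E\le1$ and $\rho\ge2/n$. Otherwise, the rounds use fewer than $2^{\bar k+2}\le n$ pairs.

For $0\le k\le\bar k$, let $\rho_k$ solve Eq. (7) with $(N_k,\lambda_k)$ in place of $(n,t)$. Lemma A.2 gives $\rho_0\ge1$, $\rho_{k-1}\le8\rho_k$, and $\rho_{\bar k}\le32\rho$.

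We show by induction that, after round $k$, the set $\mathcal H$ contains $g^*$ and $\mathcal E\le8K_0^2\rho_k$ on $\mathcal H$. This is trivial for $k=0$. For the inductive step, condition on the earlier rounds and apply Lemma A.4 with $r=64K_0^2\rho_k$. The total failure probability is at most $\sum_ke^{-\lambda_k}\le e^{-t}\le\delta$. ∎

We now prove Theorem 3.5.

*Proof.* By Lemma A.2(iv), only Eq. (8) remains. It is trivial if $n<4$ or $t>n$, so assume otherwise. We allow failure probability $\delta/4$ for each of the four parts of the sample.

We use Pollard's relative deviation inequality, as given by Haussler (1992), in the following form. Let $\mathcal F$ be a class of $[0,1]$-valued functions that has a $v/16$-cover of size at most $e^d$ in $L_1(Q)$ for every finitely supported $Q$. On $N$ independent observations, with probability at least $1-4e^{d-vN/64}$, every $F\in\mathcal F$ satisfies $\mathbb EF\le3\overline F+v$.

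Apply this on the first part to $F_g=\min\{1,L|g-g^*|\}$, with $v=K(d+t)/n$. The chosen cover contains some $g$ with $\overline{F_g}\le d/n$. For this $g$,

$$\mathcal E(g)\le\mathbb EF_g\le K(d+t)/n\le K\rho .$$

Hence the cover is a finite model with approximation error at most $A+K\rho$. Lemmas A.5 and A.2(iii) give $\mathcal E(g_1)\le K\rho$.

The sequence $n\mathfrak R_n(\mathcal G)$ is nondecreasing by Jensen's inequality. Eq. (1) therefore gives $\mathcal E(g_2)\le K(L\mathfrak R_n(\mathcal G)+\sqrt{t/n})$.

Finally, let $\rho'$ solve Eq. (7) for the last elimination. Its model $\{g_1,g_2\}$ has complexity $1\le\min\{d,t\}$ and approximation error at most $A+K\rho$. Lemma A.2(iii) gives $\rho'\le K\rho$, and Lemma A.2(ii) gives $\rho'\le K\sqrt{t/n}$. By Lemma A.5,

$$\mathcal E(\hat g)\le\min\{\mathcal E(g_1),\mathcal E(g_2)\}+K\rho',$$

which proves Eq. (8). ∎

### A.5 Proof of Theorem 3.6

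Let $J$ be the cell containing $X$, and let $u=2\eta(X)-1$. The risk of $g_\theta$ exceeds the Bayes risk by $\mathbb E[|u|\,\mathbf 1\{g_\theta(X)u<0\}]$. This quantity, the class prior, and the posterior variance depend only on the law of $(J,u)$.

For discrete laws, the squared Hellinger distance satisfies

$$H^2(P,Q)=\sum_o\big(\sqrt{P(o)}-\sqrt{Q(o)}\big)^2\le\sum_o\frac{(P(o)-Q(o))^2}{\max\{P(o),Q(o)\}} .$$

We use the following standard facts (Tsybakov, 2009, Chapter 2). The distance $H$ is a metric and does not increase when the data are processed. Its square is subadditive over independent components. If two laws share a marginal, then $H^2$ is the average of its conditional values. If $H^2\le1$, the two error probabilities of any test based on $n$ observations have average at least

$$\tfrac14(1-H^2/2)^{2n}\ge\tfrac14e^{-2nH^2}.\tag{17}$$

The first lemma combines the methods of Le Cam and Assouad with the known device of simulating random labels by a finely varying deterministic function (cf. Ben-David and Urner, 2014).

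**Lemma A.6.** *Let $k\le d$. Let $P_\theta$, for $\theta\in\{\pm1\}^k$, be finitely supported laws of $(J,u)$ with a common value of $\mathbb Eu$. Suppose that under $P_\theta$,*

$$\mathcal E(g_{\theta'})=\frac{2r}{k}\,\#\{j\le k:\theta'_j\ne\theta_j\}.$$

*Let $H^2$ be the largest squared Hellinger distance between the laws of $O=(J,J',\{u,-u'\})$ for two values of $\theta$ that differ in one coordinate. Assume that $nH^2\le1/8$, or that $k=1$ and $nH^2\le t/8$.*

*Then every learner has $\mathcal E\ge r/8$, with probability greater than $\delta$, on some distribution for which $(J,u)$ has one of these laws. The same holds for learners with soft labels if $O$ is replaced by $(J,J',u,u')$.*

*Proof.* First suppose that the learner sees only $n$ independent copies of $O$, and draw $\theta$ uniformly.

If $nH^2\le1/8$, Eq. (17) shows that each coordinate is wrong with probability at least $1/8$. The fraction of wrong coordinates is then at least $1/16$ with probability at least $1/16$. If $k=1$ and $nH^2\le t/8$, the single coordinate is wrong with probability at least $(\delta/e)^{1/4}/4$. Since $\delta\le1/20$, both cases give $\mathcal E\ge r/8$ with probability at least some $\delta'>\delta$ that does not depend on the learner.

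It remains to make $u$ a function of $X$. Let $X=J+U$, where $U$ is uniform on $[0,1)$ and independent of $J$. Let $F_j^{-1}$ be the quantile function of $u$ given $J=j$ under $P_\theta$. For an integer $M$ and $\omega=(\omega_0,\dots,\omega_{M-1})\in[0,1)^M$, define

$$u(X)=F_J^{-1}\big((MU+\omega_{\lfloor MU\rfloor})\bmod1\big).$$

For every $\omega$, the pair $(J,u)$ has law exactly $P_\theta$.

Now draw $\omega$ uniformly. The $2n$ sampled values of $\lfloor MU\rfloor$ are distinct except with probability at most $2n^2/M$. When they are distinct, the values of $u$ are conditionally independent given the instances, with laws $F_J$. The sample is therefore within total variation distance $2n^2/M$ of $n$ copies of $O$ accompanied by independent uniform variables.

Choose $M$ so that $\delta'-2n^2/M>\delta$. Then some fixed $(\theta,\omega)$ has the stated property. The argument for soft labels is identical. ∎

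**Lemma A.7.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $0<r\le a\le1/4$ and $0<p\le1/4$. Suppose that one of the following conditions holds:*

*(I) $a\le p/4$ and $r^2\le\gamma_0\min\{a/p,\ p\}\,t/n$;*

*(II) $a\le p/4$ and $r^2\le\gamma_0\min\{a/p,\ \sqrt{ap}\}\,d/n$;*

*(III) $r^2\le\gamma_0\,a\max\{d,t\}/n$.*

*Then every learner has $\mathcal E\ge r/8$, with probability greater than $\delta$, on some distribution with approximation error $a-r$ and $\operatorname{Var}(u)\in[p/2,2p]$. Under (III), this also holds for learners with soft labels.*

*Proof.* In each case, we construct a family that satisfies the hypotheses of Lemma A.6 when $\gamma_0$ is small enough.

*Case (I).* Let $k=1$, and define the laws of $(J,u)$ by

$$P_\pm(1,1)=a\pm r,\qquad P_\pm(1,-1)=a\mp r,\qquad P_\pm(0,-1)=p\pm2r.$$

Put the remaining mass, which is at least $1/2$, on $(1,0)$. Under both laws, $\mathbb Eu=-p$ and $\mathbb Eu^2\in[p,2p]$, so $\operatorname{Var}(u)\in[p/2,2p]$. The two choices of $\theta_1$ exceed the Bayes risk by $a-r$ and $a+r$.

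Let $Q$ be obtained from $P_+$ by negating $u$ on cell $1$. We first compare the laws of $O$ under $P_+$ and $Q$, which share the marginal of $(J,J')$.

- Given $J=J'=0$, nothing changes.
- Given $J=J'=1$, negation turns $\{u,-u'\}$ into $\{u',-u\}$, which has the same law by exchangeability.
- The event $J\ne J'$ has probability at most $3p$, and on it the conditional $H^2$ is at most $Kr^2/a$.

Next, $Q$ and $P_-$ differ by $4r$ on two atoms, each of which has mass at least $p$ under $Q$. The squared distance between their laws of $O$ is thus at most $Kr^2/p$. The triangle inequality gives

$$H^2\le Kr^2\Big(\frac pa+\frac1p\Big)\le K\gamma_0\frac tn .$$

*Case (II).* Let $k=d$, and set

$$m=\sqrt{a/p}\le\tfrac12,\qquad q_\pm=\frac{2(a\pm r)}m\le4\sqrt{ap}\le\tfrac12,\qquad p'=\frac p{1-m}\in[p,2p].$$

Each of the cells $1,\dots,2d$ has mass $m/(2d)$. On such a cell, $u$ is Bernoulli with parameter $q_+$ if $g_\theta=+1$ there, and with parameter $q_-$ otherwise. Cell $0$ has mass $1-m$, and on it $-u$ is Bernoulli with parameter $p'$.

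For all $\theta$, we have $\mathbb Eu=2a-p$ and $\mathbb Eu^2=2a+p$, so $\operatorname{Var}(u)\in[p/2,2p]$. The approximation error is $a-r$, and each wrong coordinate costs $2r/d$.

Changing one coordinate affects two cells of total mass $m/d$ and preserves the law of $(J,J')$. Let $v=q_+-q_-=4r/m$. Only two kinds of pairs contribute to $H^2$.

- One instance lies in an affected cell, and neither lies in cell $0$. This has probability at most $2m^2/d$. The conditional $H^2$ is at most $Kv^2/q_+\le Kr^2/(am)$.

- One instance lies in an affected cell, and the other lies in cell $0$. This has probability at most $2m/d$. Here $u$ and $-u'$ both lie in $\{0,1\}$ or both lie in $\{0,-1\}$. The unordered pair therefore reveals only the sum of two independent Bernoulli variables with parameters $q_\pm$ and $p'$. The sum equals $0,1,2$ with probabilities
$$(1-q_\pm)(1-p')\ge\tfrac14,\qquad p'+q_\pm(1-2p')\ge p',\qquad q_\pm p'.$$
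The conditional $H^2$ is thus at most
$$4v^2+\frac{v^2}{p'}+\frac{p'v^2}{q_+}\le Kr^2\Big(\frac1{m^2p}+\frac p{am}\Big).$$

Adding the two contributions gives

$$H^2\le\frac{Kr^2}d\Big(\frac ma+\frac1{mp}+\frac pa\Big)=\frac{Kr^2}d\Big(\frac2{\sqrt{ap}}+\frac pa\Big)\le\frac{K\gamma_0}n .$$

*Case (III).* Let $k=d$ if $d\ge t$, and $k=1$ otherwise. For $1\le i\le2k$, set $P_\theta(i,-1)=(a-g_\theta(i)r)/k$. Put mass $p$ on $(0,0)$ and the remaining mass on $(0,-1)$.

Then $\mathbb Eu=p-1$ and $\operatorname{Var}(u)=p(1-p)$. The approximation error is $a-r$, and each wrong coordinate costs $2r/k$. Changing one coordinate swaps the masses $(a\pm r)/k$ of two atoms. Hence, even when $u$ and $u'$ are revealed,

$$nH^2\le\frac{Knr^2}{ka}\le K\gamma_0\frac{\max\{d,t\}}k .\qquad∎$$

We now prove Theorem 3.6.

*Proof.* In each part, we choose $\bar r\le4$ and apply Lemma A.7 with

$$r=\gamma\bar r,\qquad a=\gamma(A+\bar r),$$

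where $\gamma>0$ is a sufficiently small absolute constant. In particular, $a\le1/64$. The approximation error is $a-r=\gamma A\le A$.

(a) Take $\bar r=\rho$ and $p=4\sigma^2$. By Lemma A.2(i), $r^2=\gamma^2\Psi(A+\rho)\le\gamma\Psi(a)$.

If $a\le\sigma^2$, then $V_0(a)\le8\min\{a/p,p\}$ and $V_1(a)\le8\min\{a/p,\sqrt{ap}\}$. So (I) or (II) holds, according to which term of $\Psi(a)$ is larger. If $a>\sigma^2$, then $V_0(a)$ and $V_1(a)$ are at most $2a$, and (III) holds. The posterior variance is $\operatorname{Var}(u)/4\in[\sigma^2/2,2\sigma^2]$.

(b) Let $\bar r$ be the largest of the four terms in Eq. (10). If it is one of the first two, then $\bar r^2\le(A+\bar r)^{2/3}d/n$. Hence $r^2\le\gamma a^{2/3}d/n$, and (II) holds with $p=a^{1/3}$. Otherwise, the same reasoning gives $r^2\le\gamma\sqrt a\,t/n$, and (I) holds with $p=\sqrt a$.

(c) Let $\bar r$ be the larger of the two terms in $r_*$. Then $r^2\le\gamma a(d+t)/n$, and (III) holds with $p=1/4$. ∎

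### A.6 Proof of Theorem 3.7

In both parts, $X$ is uniform within each cell.

(a) Let $r=1/(32\sqrt n)$. Under $P_\pm$, cell $0$ has mass $1/2\pm2r$ and $u=-1/2\pm r$. Cell $1$ has the remaining mass and $u=\pm r$. Both distributions have $\mathbb Eu=-1/4$, $A=0$, and $\sigma^2=(1/4-4r^2)/16\ge1/100$.

The two posteriors differ by a constant, so $c$ is the same function of $(X,X')$ under both. Only the cell masses distinguish them, which gives $H^2\le128r^2=1/(8n)$ for one pair. By Eq. (17), under one of the two distributions the learner chooses the wrong sign on cell $1$ with probability at least $1/8$. This choice costs at least $r/4$.

(b) Give mass $1/2$ to each of cells $1$ and $2$, and let $u=g_\theta$ for $\theta=\pm1$. Both distributions have $\pi_+=1/2$, $A=0$, and $\sigma^2=1/4$. Since $s=(1+uu')/2$, the law of $(X,X',s)$ does not depend on $\theta$. For one value of $\theta$, the learner therefore returns $g_{-\theta}$ with probability at least $1/2$, and this classifier has estimation error $1$. ∎

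### A.7 Proof of Theorem 3.8

The assumption on $\zeta$ gives $\sigma^2/2\le\tau\le2\sigma^2<1$. First consider $W$ computed from the exact labels and the inexact parameters. Let $\beta=\pi_--\bar\pi_-$, and condition on $X$. Then $\mathbb E\phi_X(T')=\alpha+b\beta$.

In the first case of Eq. (5), $\mathbb EW=f(1+b\beta/\alpha)$, and $|b\beta/\alpha|\le\zeta$.

In the second case, let $\chi(q)=(q-\bar\pi_-)/(b\tau)$. Then

$$\mathbb E[\phi_X(T')\chi(T')]=\frac{\alpha\beta+b(\sigma^2+\beta^2)}{b\tau}=1+\vartheta,\qquad |\vartheta|\le2\zeta .$$

The computation in Lemma A.1 now gives

$$\mathbb EW=f\big(1+\vartheta(1-\alpha\chi(T))+b\beta\chi(T)\big).$$

In both cases, therefore, $|\mathbb E[W\mid X]-f|\le5\zeta|f|$.

The bound $|W|\le3|f|\,|\phi_X(T')|/M$ from Lemma A.1 is unchanged. We also have $\mathbb E\phi_X(T')^2\le2\alpha^2+2b^2(\sigma^2+\beta^2)$ and $|\beta|\le\tau$. It follows that $|W|\le K/\sigma^2$ and $\mathbb E[W^2\mid X]\le Kf^2/\sigma^2$.

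To handle label noise, write the two cases of $W$ as

$$\alpha+b\xi_1+\frac{b^2}\alpha\xi_2\qquad\text{and}\qquad \frac b\tau\Big(\frac{\alpha^2}{b^2}+\frac\alpha b\xi_1+\xi_2\Big)\Big(\xi_1-\frac{\alpha}{b\tau}\xi_2\Big).$$

Each is a polynomial of degree at most two in $(\xi_1,\xi_2)$, with coefficients bounded by $K/\tau$. Which case applies does not depend on the labels. Thus $W$ is $K/\sigma^2$-Lipschitz in $(s,c)\in[0,1]\times[-1,1]$.

Let $\varepsilon=(d+t)/(\sigma^2n)$, and let $\Gamma$ be the last term in parentheses in the theorem. The contrast $\phi^{g,g^*}$ has $\mathbb E|f|\le2A+\mathcal E(g)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies

$$\begin{aligned}
|\bar D(g,g^*)-\mathcal E(g)|&\le5\zeta\big(2A+\mathcal E(g)\big)+K\Big(\sqrt{(2A+\mathcal E(g))\varepsilon}+\varepsilon+\Gamma\Big)\\
&\le\tfrac12\mathcal E(g)+B,
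\end{aligned}$$

where $B=K(\sqrt{A\varepsilon}+\varepsilon+\zeta A+\Gamma)$.

Negating a contrast negates $W$, so $\bar D(g^*,h)=-\bar D(h,g^*)\le B$ for every $h$. The definition of $\bar g$ then gives

$$\tfrac12\mathcal E(\bar g)-B\le\bar D(\bar g,g^*)\le\max_h\bar D(\bar g,h)\le\max_h\bar D(g^*,h)\le B .$$

Hence $\mathcal E(\bar g)\le4B$. ∎

## Appendix B. Limitations

The results are statistical. We have not optimized the constants or run experiments. Elimination takes $O(n|\mathcal H|^2)$ arithmetic operations, which is impractical for a cover of a large neural network.

The rate improves on Eq. (3) when the approximation error is small. When $A$ is of constant order, Theorem 3.6 shows that no improvement in the worst-case rate is possible.

The lower bounds concern a worst-case model of each complexity, and learners that return a member of that model, as empirical risk minimization does. We do not determine the minimax rate for learners that may return other classifiers.
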